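# Maximum Cuts Determine the Worst-Case Stability of Networked Self-Consuming Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are increasingly retrained on one another's outputs. Wei, Zhang and Zhang recently gave a sufficient condition for such a network to be stable. This paper determines how far conditions of this kind can be improved. We consider arbitrary exponential families whose unnormalized log-likelihoods are accurate to within $\varepsilon$, and compute the exact worst-case convergence rate on every strongly connected interaction graph. On undirected graphs, it is the largest spectral radius obtained by multiplying the edges of one cut by $\cosh\varepsilon$. The critical ratio of synthetic to real data is therefore asymptotic to $2/(\mathrm{mc}\cdot\varepsilon^2)$, where $\mathrm{mc}$ is the normalized maximum cut. On the same class, the existing condition guarantees at most $1/\varepsilon$. Above the threshold, one-parameter models on four points drift a constant distance from their common real data. Finally, a semidefinite program certifies stability up to the Goemans–Williamson factor $0.878\ldots$, and any better efficient certificate would approximate Max-Cut beyond that factor.

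## 1 Introduction

Training sets now contain the output of earlier generative models. For a single model, this *self-consuming loop* can degrade quality [2, 3], while enough real data keeps it locally stable [4]. Wei, Zhang and Zhang [1] extended the stability analysis to networks in which model $i$ draws a share $w_{ij}$ of its synthetic data from model $j$. They attach an amplification factor $\beta_i$ to each model and prove that a fixed point is stable when $D=\mathrm{diag}(\beta_i)W$ has spectral radius below one.

However, this condition is only sufficient, and it can miss the effect of the graph entirely. If the factors $\beta_i$ are equal, then $\rho(D)$ is the same for every row-stochastic $W$. Other multi-model analyses treat linear regression [5], accumulated sampling error [6] or curation [7]. They do not determine how much real data a given network needs when its models are all slightly wrong, each in a different way.

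In this paper, we answer that question for exponential families. The worst case on an undirected graph splits the models into two groups with opposite errors. Every edge between the groups then amplifies perturbations, so stability is governed by a **maximum cut**. Appx. C discusses related work. Our contributions are as follows.

- **An exact worst-case rate.** We prove matching upper and lower bounds for all strongly connected directed graphs, all mixing weights and all $\varepsilon$. On undirected graphs the rate is a maximum over cuts (Sec. 3).
- **A sharp threshold.** The critical synthetic weight has order $\varepsilon^{-2}$, and we find its constant. Exceeding it by any fixed factor can cause an error that does not vanish with $\varepsilon$ (Sec. 3).
- **Optimal efficient certification.** On undirected graphs, a semidefinite program gives the exact rate under a weaker, second-moment notion of accuracy. It also certifies stability within the best factor achievable in polynomial time, given the hardness of Max-Cut (Sec. 4).
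- **Closed-form examples.** We solve the isolated, ring and dense topologies considered in [1], and compare with the criterion given there (Sec. 5).

## 2 Problem Formulation

We use the framework of [1]. There are $K\ge2$ models. Model $i$ has real data $p_i^{\rm data}$, a family $\{p_{i,\theta}\}$ and a synthetic weight $\lambda_i>0$.

**Interaction graph.** The matrix $W=[w_{ij}]$ is row-stochastic and irreducible, with stationary distribution $\pi$. Put
$$s_i=\frac{\lambda_i}{1+\lambda_i},\qquad A=[a_{ij}]=\mathrm{diag}(s_i)\,W .$$
We call $W$ *undirected* if $\pi_iw_{ij}=\pi_jw_{ji}$ for all $i,j$. This covers symmetric $W$, random walks on weighted graphs, and a shared pool $w_{ij}=\pi_j$. In this case, with $\nu_i=\pi_i/s_i$, the matrix $A$ is similar to the symmetric matrix $\tilde A$ with entries
$$\tilde a_{ij}=\sqrt{\nu_i/\nu_j}\;a_{ij}=\sqrt{a_{ij}a_{ji}} .$$

A *cut* is a vector $\sigma\in\{\pm1\}^K$. For a matrix $M$, let $M^\sigma$ keep the entries with $\sigma_i\ne\sigma_j$ and set the others to zero. Summing over ordered pairs, define
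$$\mathrm{cut}(\sigma)=\sum_{\sigma_i\ne\sigma_j}\pi_iw_{ij},\qquad \mathrm{mc}(W)=\max_\sigma \mathrm{cut}(\sigma).$$

**Iterative training loop.** Write $p_j^t=p_{j,\theta_j^t}$. The retraining map $\Theta^{t+1}=\mathcal G(\Theta^t)$ is given by
$$\theta_i^{t+1}=\arg\max_\theta\ \mathbb E_{p_i^{\rm data}}\log p_{i,\theta}+\lambda_i\sum_jw_{ij}\,\mathbb E_{p_j^t}\log p_{i,\theta}.$$
The *uncoupled solution* consists of the maximum likelihood fits to real data alone.

**Model classes.** Each model is an exponential family
$$p_{i,\theta}\propto p_{i,0}\,e^{\theta^\top T_i},\qquad \theta\in\mathbb R^{n_i},$$
with positive density and nonsingular Fisher information. The base densities, statistics and dimensions may all differ. We assume that $T_i$ has a finite mean under $p_i^{\rm data}$ and finite second moments under every $p_{j,\theta}$. Retraining is then moment matching:
$$\mathbb E_{p_i^{t+1}}T_i=(1-s_i)\,\mathbb E_{p_i^{\rm data}}T_i+\sum_ja_{ij}\,\mathbb E_{p_j^t}T_i. \tag{1}$$
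For a model in isolation, (1) contracts the mean by the factor $s_i<1$. Any instability is therefore caused by the network.

**Objectives.** Suppose an auditor knows the graph, the mixing weights and the accuracy of the models, but not the model classes. We ask two questions.

- For which networks can the auditor guarantee stability?
- How much of that guarantee can be computed efficiently?

Sec. 3 answers the first and Sec. 4 the second.

## 3 Worst-Case Stability Analysis

### 3.1 Accuracy and the Worst-Case Rate

At a fixed point, let $p_i$ be the output of model $i$. Let $S_i=T_i-\mathbb E_{p_i}T_i$ be its score and $\mathcal I_i=\mathbb E_{p_i}S_iS_i^\top$ its Fisher information. Differentiating (1) shows that the Jacobian $J$ of $\mathcal G$ has blocks satisfying
$$\mathcal I_i\,J_{ij}=a_{ij}\,\mathbb E_{p_j}\big[S_iS_j^\top\big]. \tag{2}$$
The fixed point is locally asymptotically stable if $\rho(J)<1$ and unstable if $\rho(J)>1$.

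**Definition 3.1 (Accuracy).** A state with outputs $p_1,\dots,p_K$ is *$\varepsilon$-accurate* for a distribution $q$ if
$$p_i=c_i\,q\,e^{\xi_i}\quad\text{for every } i,$$
with constants $c_i>0$ and functions $\xi_i$ satisfying $|\xi_i|\le\varepsilon$.

The main case is that $q$ is the common real data, so that $\varepsilon$ bounds the logit errors. Our upper bounds allow any $q$ and heterogeneous real data. Throughout, $\varepsilon>0$ and
$$\delta:=\cosh\varepsilon-1=\varepsilon^2/2+O(\varepsilon^4).$$

**Definition 3.2 (Worst-case rate).** $R_\varepsilon(A)$ is the supremum of $\rho(J)$ over all data spaces, real data, exponential families and $\varepsilon$-accurate fixed points.

### 3.2 The Exact Rate

For $u\in\mathbb R^K$, let
$$N(u)=\max_{z\in\mathbb R^K,\ \|z\|=1}\ \sum_{i,j}a_{ij}\,e^{u_j-u_i}z_iz_j .$$

**Theorem 3.3 (Exact worst-case rate).** *For every $\varepsilon>0$,*
$$R_\varepsilon(A)=\min_{d\in\mathbb R^K}\ \max_{\sigma\in\{\pm1\}^K}N\!\left(d+\tfrac\varepsilon2\sigma\right). \tag{3}$$
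*The value is attained at the uncoupled solution of one-parameter models on at most $2K$ points, all with real data $q$. If $R_\varepsilon(A)<1$, then a network has at most one fixed point that is $\varepsilon$-accurate for a given $q$.*

The proof is in Appx. D.1. We use (3) to define $R_\varepsilon$ for every irreducible nonnegative matrix.

The upper bound also covers the general smooth models of [1]. For these, (2) holds with $\mathcal I_i$ replaced by $H_i\succ0$, the negative Hessian of the log-likelihood averaged over the training mixture. If $\mathcal I_i\preceq\kappa_iH_i$, the same proof gives $\rho(J)\le R_\varepsilon(\mathrm{diag}(\kappa_i)A)$.

**Special case: undirected graphs.** Here the extremal models are explicit. Fix a cut $\sigma$, let $q$ be uniform on the four points $(\omega,y)\in\{\pm1\}^2$, and set
$$p_i^{\rm data}=q,\qquad p_{i,\theta}(\omega,y)\propto\exp\!\big(\varepsilon\sigma_i\omega+\theta\,y\,e^{-\varepsilon\sigma_i\omega/2}\big). \tag{4}$$
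Each side of the cut overproduces one value of $\omega$, and its statistic gives more weight to the other value.

**Theorem 3.4 (Max-cut formula).** *On every graph, the models (4) have the $\varepsilon$-accurate fixed point $\Theta=0$. It is the uncoupled solution, and its Jacobian is $A+\delta A^\sigma$. If $W$ is undirected, then*
$$R_\varepsilon(A)=\max_{\sigma\in\{\pm1\}^K}\rho\big(A+\delta A^\sigma\big). \tag{5}$$

The proof is in Appx. D.2. Thus no choice of dimensions, statistics or real data is worse than the best cut in (4).

**Impacts of graph topology.** Suppose $\lambda_i\equiv\lambda$, so that $R_\varepsilon(A)=sR_\varepsilon(W)$. Since $R_\varepsilon(W)>1$ by Thm. 3.4, there is a finite *critical synthetic weight*
$$\lambda^*=\frac1{R_\varepsilon(W)-1}.$$
Every $\varepsilon$-accurate fixed point is stable when $\lambda<\lambda^*$, and some such fixed point is unstable when $\lambda>\lambda^*$.

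To describe $\lambda^*$ on directed graphs, put
$$F=[\pi_iw_{ij}],\qquad \mathcal L=\mathrm{diag}(\pi)-\tfrac12(F+F^\top),\qquad B=\tfrac12(F-F^\top).$$
With $\mathcal L^+$ the pseudoinverse, define
$$\chi(W)=\max_\sigma\Big[\mathrm{cut}(\sigma)+\tfrac12(B\sigma)^\top\mathcal L^+B\sigma\Big].$$
On undirected graphs $B=0$, so $\chi(W)=\mathrm{mc}(W)$.

**Corollary 3.5 (Critical synthetic weight).**

*(a) On every graph, $R_\varepsilon(W)\le\cosh\varepsilon$, and so $\lambda^*\ge1/\delta$.*

*(b) Let $W$ be undirected and let $\mu_2$ be the second smallest eigenvalue of $I-W$. Then*
$$1+\delta\,\mathrm{mc}(W)\ \le\ R_\varepsilon(W)\ \le\ 1+\delta\,\mathrm{mc}(W)+\frac{\delta^2}{\mu_2-\delta},$$
*where the upper bound requires $\delta<\mu_2$.*

*(c) On every fixed graph, as $\varepsilon\to0$,*
$$\lambda^*=\frac{2+O(\varepsilon)}{\chi(W)\,\varepsilon^2}.$$

*(d) Let $\bar w=\sum_i\pi_i(1-w_{ii})$ be the share of synthetic data that comes from other models. Then $\bar w/2\le\mathrm{mc}(W)\le\chi(W)\le\bar w$.*

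The proof is in Appx. D.3. To leading order in $\varepsilon$, the corollary has two consequences for network design.

- *One-way flows cannot help.* The circulation $B$ adds a nonnegative term to every cut.
- *Rewiring changes the threshold by at most a factor of two.* This holds once the cross-model share $\bar w$ is fixed.

**Beyond the threshold.** An unstable fixed point could be harmless if a stable one lay nearby. The next theorem shows that the models can instead move far away.

**Theorem 3.6 (Drift of constant size).** *Fix an undirected $W$, a maximum cut $\sigma$ and $\gamma>1$. Let $\theta_\gamma\in(0,2)$ solve $\theta\coth\theta=2-1/\gamma$. Run the models (4) with $\lambda=2\gamma/(\mathrm{mc}(W)\varepsilon^2)$. Then, uniformly over $\Theta^0\in(0,2]^K$,*
$$\limsup_{t\to\infty}\ \max_i|\theta_i^t-\theta_\gamma|\longrightarrow0\qquad\text{as }\varepsilon\to0 .$$
*Hence every model ends at total variation distance $\frac12\tanh\theta_\gamma+o(1)$ from the real data, and at distance $o(1)$ from every other model.*

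The proof is in Appx. D.4. At twice the critical weight, an arbitrarily small positive perturbation of the uncoupled solution grows to an error of about $0.43$. The models agree with one another before and after this drift, so the diversity measure of [1] does not detect it.

## 4 Certification Analysis

Formula (5) maximizes over exponentially many cuts. We now ask what can be certified in polynomial time. Throughout this section $W$ is undirected, and $\Phi_\delta(A)$ denotes the right side of (5).

Replacing the signs $\sigma_i$ by unit vectors $v_i$, as Goemans and Williamson [8] did for Max-Cut, gives
$$\Psi_\delta(A)=\max_{\substack{z\ge0,\ \|z\|=1\\ \|v_i\|=1}}\ \sum_{i,j}\tilde a_{ij}z_iz_j\Big(1+\delta\,\frac{1-\langle v_i,v_j\rangle}2\Big). \tag{6}$$
This is the value of the semidefinite program
$$\max\Big\{(1+\tfrac\delta2)\langle\tilde A,X\rangle-\tfrac\delta2\langle\tilde A,Y\rangle:\ X,Y\succeq0,\ \mathrm{diag}\,X=\mathrm{diag}\,Y,\ \mathrm{tr}\,X=1\Big\}.$$
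Indeed, with $z_i=\sqrt{X_{ii}}$ we can write $Y_{ij}=z_iz_j\langle v_i,v_j\rangle$, and $X=zz^\top$ is optimal because $\tilde a_{ij}\ge0$.

The relaxation is itself an exact worst-case rate, under an assumption that allows unbounded likelihood ratios. Let $\mathcal T$ be the span of the coordinates of $T_1,\dots,T_K$, modulo constants.

**Definition 4.1 (Accuracy in variance).** A state is *$\varepsilon$-accurate in variance* for $q$ if there are $c_i>0$ such that
$$c_ie^{-\varepsilon}\,\mathrm{Var}_qf\le\mathrm{Var}_{p_i}f\le c_ie^{\varepsilon}\,\mathrm{Var}_qf\qquad\text{for all } i\text{ and all } f\in\mathcal T.$$

Def. 3.1 implies this condition, because $\mathrm{Var}_pf=\min_a\mathbb E_p(f-a)^2$.

**Theorem 4.2 (The semidefinite rate).**

*(a) The supremum of $\rho(J)$ over fixed points that are $\varepsilon$-accurate in variance is exactly $\Psi_\delta(A)$. It is attained by Gaussian location families.*

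*(b) Suppose $\Psi_\delta(A)<r<1$. Along every trajectory whose states are all $\varepsilon$-accurate for one $q$, the means $\mathbb E_{p_i^t}T_i$ converge with error $O(r^t)$.*

The proof is in Appx. D.5. Part (b) does not assume that a fixed point exists or that the trajectory starts near one.

**Definition 4.3 (Tolerance and certificates).** The *tolerance* of a network and its relaxation are
$$\delta^*=\sup\{\delta\ge0:\Phi_\delta(A)<1\},\qquad \delta^{\rm sdp}=\sup\{\delta\ge0:\Psi_\delta(A)<1\}.$$
A *certificate of quality $\alpha$* is an algorithm that takes a rational undirected $W$ and rational weights $\lambda_i$, and outputs a number in $[\alpha\delta^*,\delta^*]$.

Let $\alpha_{\rm GW}=0.878\ldots$ be the Goemans–Williamson constant.

**Theorem 4.4 (Optimal certification).**

*(a) Every undirected network satisfies $\alpha_{\rm GW}\,\delta^*\le\delta^{\rm sdp}\le\delta^*$. There is a polynomial-time certificate of every fixed quality $\alpha<\alpha_{\rm GW}$.*

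*(b) For all $\alpha'<\alpha$, a polynomial-time certificate of quality $\alpha$ gives a polynomial-time $\alpha'$-approximation of the Max-Cut value. The reduction uses only networks in which all $\lambda_i$ equal one constant, depending on $\alpha$ and $\alpha'$.*

The proof is in Appx. D.6. Approximating Max-Cut within any fixed factor above $16/17$ is NP-hard [9, 10]. The same holds above $\alpha_{\rm GW}$ under the Unique Games Conjecture [11], and a recent preprint proves it unconditionally [12]. Given that result, the quality in part (a) is optimal unless $\mathrm P=\mathrm{NP}$.

## 5 Examples

**Exact thresholds.** Let $K$ be even and $\lambda_i\equiv\lambda$. All three graphs below have $\|W\|_2=\rho(W)=1$.

| Graph | Worst-case rate | $\lambda^*$ | Critical real-data share at $\varepsilon=0.1$ |
|---|---|---|---|
| Isolated models | $s$ | $\infty$ | $0$ |
| Dense, $w_{ij}=1/K$ | $s(1+\delta/2)$ | $2/\delta$ | $0.25\%$ |
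| Directed ring, self-weight $1-w$ | $s(1+w\delta)$ | $1/(w\delta)$ | $0.50\%$ at $w=1$ |

The first row follows directly from (1).

In the dense graph, a cut with a fraction $x$ of the models on one side has
$$\rho(W+\delta W^\sigma)=\tfrac12\Big(1+\sqrt{1+4x(1-x)\sinh^2\varepsilon}\Big).$$
This is largest at $x=1/2$, which gives the second row.

For the ring, the alternating cut gives the lower bound. For the upper bound, write $W=(1-w)I+wW'$. By (3) and Cor. 3.5(a), $R_\varepsilon(W)=1-w+wR_\varepsilon(W')\le1+w\delta$.

**Comparison with the existing criterion.** For exponential families, the factor of [1] is $\beta_i=sM_i/\alpha_i$. Here $\alpha_i$ is at most the smallest eigenvalue of $\mathcal I_i$, and $M_i=\max_{j:w_{ij}>0}\|\mathbb E_{p_j}S_iS_j^\top\|_2$.

Take a cut in which every model has a parent on the other side. Every maximum cut of an undirected graph has this property, since moving a model without such a parent would enlarge the cut. Keep the real data and base densities of (4), but use the two statistics
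$$y\,\mathbf 1\{\omega=a\}\big/\sqrt{p_{i,0}(\omega=a)},\qquad a=\pm1.$$
At the fixed point $\Theta=0$ we have $\mathcal I_i=I$ and $M_i=e^\varepsilon$, so $\rho(D)\ge se^{\varepsilon}$.

Over the class of $\varepsilon$-accurate networks, the criterion therefore guarantees no more than $\lambda<1/(e^\varepsilon-1)$, even with perfectly conditioned models. At $\varepsilon=0.1$ it asks for at least $9.5\%$ real data, whereas $0.5\%$ suffices on every graph.

**Accuracy in total variation is not enough.** Fix any $\lambda>0$. Take two models of the form (4) on opposite sides of the cut, with $w_{12}=w_{21}=1$ and $\varepsilon$ so large that $s\cosh\varepsilon>1$. Add a fifth point on which both statistics vanish, and give it mass $1-\eta$ under $q$ and under both base densities.

Both sides of (2) are multiplied by $\eta$, so the fixed point remains unstable. Yet both models are now within total variation $\eta$ of the real data. No positive threshold can therefore be stated in terms of that distance alone.

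## 6 Conclusion

For exponential families, we determined the best stability guarantee that follows from the interaction graph, the mixing weights and the accuracy of the models. On undirected graphs, the required share of real data is asymptotically $\mathrm{mc}(W)\varepsilon^2/2$. Four-point examples show that this share cannot be lowered, and the approximability of Max-Cut determines how much of the guarantee can be certified efficiently.

## A Limitations and Future Directions

As in the theory of [1], retraining is exact and uses population distributions. Our thresholds are worst-case over model classes. A particular network can be more stable, and the criterion of [1], which uses cross-model scores, can be better on such a network.

The $\varepsilon^{-2}$ law is proved for exponential families. For curved families our upper bound carries the factors $\kappa_i$, and we do not claim the same law.

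Sec. 4 covers only undirected graphs. We also do not know whether Thm. 4.2(b) remains true with $\Phi_\delta$ in place of $\Psi_\delta$.

## B Broader Impact

The thresholds can guide how much real data to retain in a system of interacting models. The examples show that neither testing each model alone nor checking that the models agree establishes that such a system is stable.

## C Related Work

**Self-consuming loops.** The closest work is [1], from which we take the dynamics and the Jacobian identity. It extends the single-model analysis of [4], whose sufficient threshold is inversely proportional to a Wasserstein error. Vu et al. [5] analyze linear regressors that share a pool of outputs. Wu et al. [6] characterize which models accumulate sampling error, in terms of paths from stable data sources. In our examples every model receives real data directly and there is no sampling error. The instability comes from misspecification.

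**Spectral thresholds for coupled learners.** Nagaraj [13] finds a threshold set by the most negative eigenvalue of the coupling in a given linear diffusion. Nagarajan and Ashok [14] find one set by the correlation matrix of given response directions. Our rates instead maximize over all model classes of a given accuracy. To our knowledge, the formulas (3) and (5) and the exact rate in Thm. 4.2 are new.

**Borrowed techniques.** Diagonal scaling is standard in robust control [15]. Poljak and Rohn [16] derived the hardness of robust nonsingularity from Max-Cut, and Ben-Tal and Nemirovski [17] gave constant-factor semidefinite bounds for interval uncertainty. Our rounding is that of [8]. Lemma D.3 uses a form of the Kantorovich inequality and the exponentially weighted time sums of [18]. Instability caused by projecting under a mismatched measure is familiar from temporal-difference learning [19].

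## D Proofs

### D.1 Proof of Theorem 3.3

The number $N(u)$ is the top eigenvalue of the symmetric part of $[a_{ij}e^{u_j-u_i}]$. This matrix is nonnegative and irreducible. The eigenvalue is therefore simple and analytic in $u$, and it has a positive unit eigenvector.

Restricting the maximum to $z\ge0$ shows that $N$ is convex. It is invariant under adding a constant to all coordinates, and $N(u)\ge\frac12a_{ij}e^{u_j-u_i}$ for $i\ne j$. By irreducibility, its sublevel sets are bounded modulo constants. So the minimum in (3) is attained. Let $d$ be a minimizer and $\Phi$ the minimum value.

**Lemma D.1 (Pointwise inequality).** *For all $\xi\in[-\varepsilon,\varepsilon]^K$ and $f\in\mathbb C^K$,*
$$\Big|\sum_{i,j}e^{-2d_i}a_{ij}\,\bar f_i\,e^{\xi_j}f_j\Big|\le\Phi\sum_ie^{-2d_i}e^{\xi_i}|f_i|^2 .$$

*Proof.* Put $u=d+\xi/2$ and $z_i=e^{-d_i+\xi_i/2}|f_i|$. The left side is at most
$$\sum_{i,j} a_{ij}e^{u_j-u_i}z_iz_j\le N(u)\|z\|^2.$$
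A convex function on a cube is maximized at a vertex, so $N(u)\le\Phi$. ∎

*Step 1: Upper bound.* Let $Jv=\zeta v$ with $v\ne0$, and put $f_i=c_i\,v_i^\top S_i$. Multiply block $i$ of the eigenvalue equation by $c_i\bar v_i^\top\mathcal I_i$. Using (2) and $p_j=c_jqe^{\xi_j}$, we get
$$\zeta\,\mathbb E_q\big[e^{\xi_i}|f_i|^2\big]=\sum_ja_{ij}\,\mathbb E_q\big[\bar f_i\,e^{\xi_j}f_j\big]. \tag{7}$$
Multiply by $e^{-2d_i}$, sum over $i$, and apply Lemma D.1 at each point of the data space. This gives $|\zeta|Q\le\Phi Q$, where
$$Q=\sum_ie^{-2d_i}\,\mathbb E_q\big[e^{\xi_i}|f_i|^2\big]>0.$$
Hence $\rho(J)\le\Phi$.

For general smooth models, the left side of (7) is $\zeta c_i\bar v_i^\top H_iv_i$, and
$$\kappa_ic_i\bar v_i^\top H_iv_i\ge\mathbb E_q\big[e^{\xi_i}|f_i|^2\big].$$
Multiplying row $i$ by $\kappa_i$ and applying the lemma to $\mathrm{diag}(\kappa_i)A$ gives the extension stated after the theorem.

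*Step 2: Uniqueness.* Let $(p_i)$ and $(p_i')$ be two fixed points that are $\varepsilon$-accurate for $q$. The function $\ell_i=\log(p_i/p_i')$ is affine in $T_i$, so (1) gives
$$\int\ell_i\,(p_i-p_i')=\sum_ja_{ij}\int\ell_i\,(p_j-p_j').$$
We have $p_j-p_j'=\ell_j\int_0^1p_j^{\tau}p_j'^{\,1-\tau}\,d\tau$. The last integral again has the form $c_jqe^{\xi_j}$ with $c_j>0$ and $|\xi_j|\le\varepsilon$.

Thus (7) holds with $\zeta=1$ and $f_i=c_i\ell_i$, and so $Q\le\Phi Q$. If $\Phi<1$, then $Q=0$ and every $\ell_i$ vanishes.

*Step 3: Optimality conditions at $d$.* For a cut $\sigma$, let $u=d+\varepsilon\sigma/2$ and let $z^\sigma>0$ be the unit eigenvector at $u$. Define
$$\mathrm{in}_i^\sigma=\sum_ja_{ij}e^{u_j-u_i}z_i^\sigma z_j^\sigma,\qquad \mathrm{out}_i^\sigma=\sum_ja_{ji}e^{u_i-u_j}z_i^\sigma z_j^\sigma .$$
The eigenvalue equation and the derivative of a simple eigenvalue give
$$\mathrm{in}_i^\sigma+\mathrm{out}_i^\sigma=2N(u)(z_i^\sigma)^2,\qquad \partial_iN(u)=\mathrm{out}_i^\sigma-\mathrm{in}_i^\sigma .$$

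Since $d$ minimizes a maximum of smooth convex functions, some convex combination of the active gradients is zero. The gradients lie in $\mathbf 1^\perp$, so by Carathéodory's theorem a set $\Sigma$ of at most $K$ cuts suffices. Let $\mu_\sigma>0$ be the weights. Then, for every $i$,
$$\sum_{\sigma\in\Sigma}\mu_\sigma\,\mathrm{in}_i^\sigma=\Phi\sum_{\sigma\in\Sigma}\mu_\sigma(z_i^\sigma)^2. \tag{8}$$

*Step 4: The extremal models.* On $\Sigma\times\{\pm1\}$, let $q(\sigma,y)=\mu_\sigma/2$ be the real data of every model. With $c_i$ the normalizing constant, set
$$p_{i,0}=c_i\,q\,e^{\varepsilon\sigma_i},\qquad T_i(\sigma,y)=y\,z_i^\sigma\,e^{d_i-\varepsilon\sigma_i/2}.$$
Each $T_i$ is odd in $y$, while $q$ and all $p_{j,0}$ are even. So $\Theta=0$ is the uncoupled solution and an $\varepsilon$-accurate fixed point. By (8),
$$\sum_ja_{ij}\,\mathbb E_q\big[e^{\varepsilon\sigma_j}T_iT_j\big]=e^{2d_i}\sum_\sigma\mu_\sigma\,\mathrm{in}_i^\sigma=\Phi\;\mathbb E_q\big[e^{\varepsilon\sigma_i}T_i^2\big].$$
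By (2), this says that $(1/c_j)_j$ is an eigenvector of $J$ with eigenvalue $\Phi$. ∎

### D.2 Proof of Theorem 3.4

In (4), the statistic $T_i=ye^{-\varepsilon\sigma_i\omega/2}$ is odd in $y$. As in Step 4 above, $\Theta=0$ is the uncoupled solution and an $\varepsilon$-accurate fixed point. Moreover,
$$\mathbb E_{p_{j,0}}[T_iT_j]=\frac{\cosh\big(\varepsilon(\sigma_j-\sigma_i)/2\big)}{\cosh\varepsilon}.$$
By (2), $J_{ij}=a_{ij}\cosh(\varepsilon(\sigma_j-\sigma_i)/2)$, that is, $J=A+\delta A^\sigma$. This proves "$\ge$" in (5).

If $W$ is undirected, take $d_i=-\frac12\log\nu_i$ in (3). At $u=d+\varepsilon\sigma/2$,
$$a_{ij}e^{u_j-u_i}=\tilde a_{ij}\,e^{\varepsilon(\sigma_j-\sigma_i)/2}.$$
The symmetric part of this matrix is $\tilde A+\delta\tilde A^\sigma$, which is nonnegative and similar to $A+\delta A^\sigma$. Thus $N(u)=\rho(A+\delta A^\sigma)$, which proves "$\le$". ∎

### D.3 Proof of Corollary 3.5

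Here $N$ is defined from $W$. Put $\tilde N(u)=N(u-\frac12\log\pi)$.

*(a)* Let $\xi=\varepsilon\sigma$, and write a unit vector as $z_i=\sqrt{\pi_i}\,e^{\xi_i/2}f_i$. The quadratic form defining $\tilde N(\xi/2)$ equals
$$\sum_{i,j}\pi_iw_{ij}\,f_i\,e^{\xi_j}f_j\ \le\ \tfrac12\sum_i\pi_i(1+e^{2\xi_i})f_i^2\ =\ \cosh\varepsilon .$$
The inequality uses $2ab\le a^2+b^2$ and the stationarity of $\pi$.

*(b)* Let $\tilde W=[\sqrt{w_{ij}w_{ji}}]$. Its top eigenvector is $e=\sqrt\pi$, and $e^\top\tilde W^\sigma e=\mathrm{cut}(\sigma)$. Testing (5) with $e$ gives the lower bound.

For the upper bound, note that $\|\tilde W^\sigma\|_2\le1$ because $0\le\tilde W^\sigma\le\tilde W$ entrywise. If a unit vector $z$ has a component of length $x$ orthogonal to $e$, then
$$z^\top(\tilde W+\delta\tilde W^\sigma)z\le1-\mu_2x^2+\delta\big(\mathrm{cut}(\sigma)+2x+x^2\big).$$
Maximizing over $x$ gives the claim.

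*(c)* The number $\tilde N(u)$ is the top eigenvalue of $\Pi^{-1/2}M(u)\Pi^{-1/2}$, where $\Pi=\mathrm{diag}(\pi)$ and $M(u)$ is the symmetric part of $[F_{ij}e^{u_j-u_i}]$. Expand
$$M(u)=\Pi-\mathcal L+M_1+M_2+O(\|u\|^3),$$
with $M_1$ linear and $M_2$ quadratic in $u$. Since $B\mathbf 1=0$ and $B^\top=-B$,
$$M_1\mathbf 1=Bu,\qquad \mathbf 1^\top M_1\mathbf 1=0,\qquad \mathbf 1^\top M_2\mathbf 1=\tfrac12\sum_{i,j}F_{ij}(u_j-u_i)^2=u^\top\mathcal Lu .$$
The second-order perturbation formula for a simple eigenvalue gives
$$\tilde N(u)=1+\mathcal Q(u)+O(\|u\|^3),\qquad \mathcal Q(u)=u^\top\mathcal Lu+(Bu)^\top\mathcal L^+Bu .$$
Since $\sigma^\top\mathcal L\sigma=2\,\mathrm{cut}(\sigma)$, we have $\max_\sigma\mathcal Q(\sigma)=2\chi(W)$.

By (3), $R_\varepsilon(W)=\min_d\max_\sigma\tilde N(d+\varepsilon\sigma/2)$. Choosing $d=0$ gives
$$R_\varepsilon(W)\le1+\tfrac12\chi(W)\varepsilon^2+O(\varepsilon^3).$$

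Conversely, let $d\perp\mathbf 1$ be a minimizer. Convexity gives $\tilde N(d)\le R_\varepsilon(W)\le1+O(\varepsilon^2)$. Since $\tilde N$ is convex and $\mathcal Q$ is positive definite on $\mathbf 1^\perp$, it follows that $\|d\|=O(\varepsilon)$. Averaging the values at $d\pm\varepsilon\sigma/2$ gives, for every $\sigma$,
$$R_\varepsilon(W)\ge1+\mathcal Q(d)+\tfrac14\varepsilon^2\mathcal Q(\sigma)-O(\varepsilon^3).$$
As $\mathcal Q(d)\ge0$, the two bounds match.

*(d)* A uniformly random cut has expected value $\bar w/2$, and $\mathcal L^+\succeq0$. This proves the first two inequalities.

For the last, delete the diagonal of $F$ and divide by $\bar w$. The result has equal row and column sums, so it is the stationary flow of an irreducible stochastic matrix $W'$. This operation divides $\mathrm{cut}$, $\mathcal L$ and $B$ by $\bar w$, so $\chi(W')=\chi(W)/\bar w$. Parts (a) and (c) give $\chi(W')\le1$. ∎

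### D.4 Proof of Theorem 3.6

Implied constants depend only on $W$ and $\gamma$.

*Step 1: The update.* Let $m_+(\theta)$ be the mean of $T_i$ under $p_{j,\theta}$ when $\sigma_i=\sigma_j$, and $m_-(\theta)$ the mean when $\sigma_i\ne\sigma_j$. From (4), with sums over $\omega=\pm1$,
$$g(\theta):=\frac{m_-(\theta)}{m_+(\theta)}=\frac{\sum_\omega e^{3\varepsilon\omega/2}\sinh(\theta e^{-\varepsilon\omega/2})}{\sum_\omega e^{\varepsilon\omega/2}\sinh(\theta e^{-\varepsilon\omega/2})}.$$
This ratio extends analytically to $\theta=0$ and is even in $\varepsilon$. Taylor expansion gives, uniformly on $[0,2]$,
$$g(\theta)=1+\tfrac12\varepsilon^2\,(2-\theta\coth\theta)+O(\varepsilon^4). \tag{9}$$
The function $m_+$ is strictly increasing. In the coordinates $x_i=m_+(\theta_i)$, the update (1) reads
$$\big(1+\tfrac1\lambda\big)x_i^{t+1}=\sum_jw_{ij}x_j^t+\sum_{j:\,\sigma_j\ne\sigma_i}w_{ij}\big(g(\theta_j^t)-1\big)x_j^t. \tag{10}$$

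*Step 2: Trapping the trajectory.* As $\varepsilon\to0$, both $m_+$ and $m_-$ tend to $\tanh$ in $C^1[0,2]$. For small $\varepsilon$ their derivatives are bounded below by a positive constant on this interval, so $\mathcal G$ preserves the coordinatewise order on $[0,2]^K$.

By (9), $g(2)<1$ for small $\varepsilon$. Hence $\mathcal G(2\cdot\mathbf 1)\le2\cdot\mathbf 1$. Since $\mathcal G(0)=0$, the cube is invariant.

At the origin, the test vector in Appx. D.3(b) gives $\rho(J)\ge s(1+\delta\,\mathrm{mc}(W))$. This exceeds $1$ because $\lambda\delta\,\mathrm{mc}(W)\ge\gamma>1$. If $v>0$ is the Perron vector of $J$, then $\mathcal G(\eta v)\ge\eta v$ for all small $\eta>0$.

Choose such an $\eta$ with $\eta v\le\Theta^0$. The trajectory then lies between the increasing orbit of $\eta v$ and the decreasing orbit of $2\cdot\mathbf 1$. Both orbits converge to fixed points in $(0,2]^K$.

*Step 3: Locating the fixed points.* At any fixed point in $(0,2]^K$, (9) and (10) give
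$$\|(I-W)x\|_\infty=O(\varepsilon^2)\|x\|_\infty.$$
The kernel of $I-W$ consists of the constant vectors. So $x_j=\bar x\,(1+O(\varepsilon^2))$ with $\bar x=\pi^\top x>0$, and hence $\theta_j=\theta_1+O(\varepsilon^2)$.

Average (10) with weights $\pi_i$ and divide by $\bar x$:
$$\frac1\lambda=\tfrac12\,\mathrm{mc}(W)\,\varepsilon^2\,(2-\theta_1\coth\theta_1)+O(\varepsilon^4).$$
Thus $\theta_1\coth\theta_1=2-1/\gamma+O(\varepsilon^2)$. Since $\theta\coth\theta$ is strictly increasing, both fixed points of Step 2 tend to $\theta_\gamma\mathbf 1$.

Finally, as $\varepsilon\to0$, every $p_{i,\theta_\gamma}$ tends to the distribution proportional to $e^{\theta_\gamma y}$. Its total variation distance from $q$ is $\frac12\tanh\theta_\gamma$. ∎

### D.5 Proof of Theorem 4.2

Write $k=1+\delta=\cosh\varepsilon$ and $\Psi=\Psi_\delta(A)$.

**Lemma D.2 (Vector inequality).** *Let $x_i,y_i$ be vectors in a real inner product space, and let $z_i\ge0$. Suppose that, for all $i$,*
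$$\|x_i\|^2+\|y_i\|^2\le2kz_i^2,\qquad \langle x_i,y_i\rangle\le z_i^2.$$
*Then $\sum_{i,j}\tilde a_{ij}\langle x_i,y_j\rangle\le\Psi\sum_iz_i^2$.*

*Proof.* Put $x_i^\pm=(x_i\pm y_i)/2$. Since $\tilde A$ is symmetric, the sum equals
$$\sum_{i,j}\tilde a_{ij}\big(\langle x_i^+,x_j^+\rangle-\langle x_i^-,x_j^-\rangle\big).$$
The hypotheses become
$$\|x_i^+\|^2+\|x_i^-\|^2\le kz_i^2,\qquad \|x_i^+\|^2-\|x_i^-\|^2\le z_i^2.$$
Appending the same extra coordinate to $x_i^+$ and $x_i^-$ changes neither the sum nor the second hypothesis. We may therefore assume equality in the first.

Write $\|x_i^+\|=\sqrt k\,z_i\cos\phi_i$ and $x_i^-=\sqrt k\,z_i\sin\phi_i\,v_i$, with $\|v_i\|=1$ and $\phi_i\in[0,\pi/2]$. If $z_i=0$, take $\phi_i=\pi/2$. Then $\cos2\phi_i\le1/k$ for all $i$. Since cosine decreases on $[0,\pi]$, also $\cos(\phi_i+\phi_j)\le1/k$.

With $b_{ij}=(1-\langle v_i,v_j\rangle)/2\in[0,1]$, we obtain
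$$\begin{aligned}
\langle x_i^+,x_j^+\rangle-\langle x_i^-,x_j^-\rangle
&\le kz_iz_j\big[b_{ij}\cos(\phi_i-\phi_j)+(1-b_{ij})\cos(\phi_i+\phi_j)\big]\\
&\le z_iz_j(1+\delta b_{ij}).
\end{aligned}$$
Summing and using (6) proves the lemma. ∎

**Lemma D.3 (Growth bound).** *Let $V_i$ be subspaces of a finite-dimensional real inner product space, with orthogonal projections $P_i$. Let $g_i^t=C_i^tf_i^t$, where $f_i^t\in V_i$ and $C_i^t$ is self-adjoint with spectrum in $[e^{-\varepsilon},e^\varepsilon]$. Suppose that*
$$P_ig_i^{t+1}=P_i\sum_ja_{ij}g_j^t\qquad\text{for all } i\text{ and all } t\ge0.$$
*Then $\|g_i^t\|=O(r^t)$ for every $r>\Psi$.*

*Proof.* Scaling $f_i^t$ and $g_i^t$ by $\sqrt{\nu_i}$ replaces $A$ by $\tilde A$. Put $h_i^t=P_ig_i^t$. Dropping indices and using $I+C^2\preceq2kC$,
$$2\|f\|\|g\|\le\|f\|^2+\|g\|^2\le2k\langle f,g\rangle=2k\langle f,h\rangle\le2k\|f\|\|h\| .$$
Hence $\|g_i^t\|\le k\|h_i^t\|$.

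Fix a horizon $n$. In the direct sum of $n$ copies of the space, define
$$x_i=k^{1/2}\big(r^{-t}h_i^t\big)_{t=1}^n,\qquad y_i=k^{-1/2}\big(r^{-(t-1)}g_i^{t-1}\big)_{t=1}^n,\qquad z_i^2=\sum_{t=0}^nr^{-2t}\|h_i^t\|^2 .$$
Both $\|x_i\|^2$ and $\|y_i\|^2$ are at most $kz_i^2$. Since $\langle h_i^t,g_i^{t-1}\rangle=\langle h_i^t,h_i^{t-1}\rangle$, Cauchy–Schwarz gives $\langle x_i,y_i\rangle\le z_i^2$. The recursion gives
$$\sum_j\tilde a_{ij}\langle x_i,y_j\rangle=r\big(z_i^2-\|h_i^0\|^2\big).$$
By Lemma D.2,
$$(r-\Psi)\sum_iz_i^2\le r\sum_i\|h_i^0\|^2.$$
This bound does not depend on $n$, which proves the lemma. ∎

Equip $\mathcal T$ with the inner product $\mathrm{Cov}_q$, and let $V_i$ be the span of the coordinates of $T_i$.

*Upper bound in (a).* By Def. 4.1, $\mathrm{Cov}_{p_j}(f,f')=c_j\langle f,C_jf'\rangle$ for a self-adjoint $C_j$ with spectrum in $[e^{-\varepsilon},e^\varepsilon]$.

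Let $v^{t+1}=Jv^t$ be any real orbit, and put $f_j^t=c_j(v_j^t)^\top T_j$. Then (2) is exactly the recursion of Lemma D.3. The linear map $v^t\mapsto(C_jf_j^t)_j$ is injective, so $\|v^t\|=O(r^t)$ for every $r>\Psi$. Hence $\rho(J)\le\Psi$.

*Lower bound in (a).* Let $v_1,\dots,v_K$ be optimal in (6). Place them in $\mathbb R^{K+1}$, orthogonal to a unit vector $e_0$, and set
$$E_i=e_0v_i^\top+v_ie_0^\top,\qquad \Sigma_i=e^{\varepsilon E_i},\qquad u_i=e^{-\varepsilon E_i/2}e_0 .$$
Take real data $q=\mathcal N(0,I)$ and models $p_{i,\theta}=\mathcal N(\theta\Sigma_iu_i,\Sigma_i)$, whose statistics are $T_i(x)=u_i^\top x$.

The state $\Theta=0$ is a fixed point. It is $\varepsilon$-accurate in variance because $\|E_i\|_2=1$. Since
$$e^{\pm\varepsilon E_i/2}e_0=\cosh(\varepsilon/2)\,e_0\pm\sinh(\varepsilon/2)\,v_i$$
and $\sinh^2(\varepsilon/2)=\delta/2$, we have
$$\mathbb E_{p_j}[T_iT_j]=u_i^\top\Sigma_ju_j=1+\delta\,\frac{1-\langle v_i,v_j\rangle}2 .$$
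In particular $\mathcal I_i=1$. By (2), $J$ is similar to the symmetric matrix of the quadratic form in (6), so $\rho(J)=\Psi$.

*Part (b).* Let $\Delta_j^t=\theta_j^{t+1}-\theta_j^t$. For $f\in\mathcal T$,
$$\mathbb E_{p_j^{t+1}}f-\mathbb E_{p_j^t}f=\int_0^1\mathrm{Cov}_{p_{j,\theta_j^t+\tau\Delta_j^t}}\big(f,(\Delta_j^t)^\top T_j\big)\,d\tau .$$
Each distribution on this segment is a normalized geometric mean of the endpoints, so it is $\varepsilon$-accurate for $q$. The integrated covariance form therefore equals $c_j^t\langle\,\cdot\,,C_j^t\,\cdot\,\rangle$, with $c_j^t>0$ and $C_j^t$ as in Lemma D.3.

The displayed difference is thus $\langle f,g_j^t\rangle$, where $g_j^t=C_j^tf_j^t$ and $f_j^t=c_j^t(\Delta_j^t)^\top T_j$. Subtracting consecutive instances of (1) gives the recursion of Lemma D.3. So the increments of the means are $O(r^t)$, and the means converge at that rate. ∎

### D.6 Proof of Theorem 4.4

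*(a)* Choosing $v_i=\sigma_i$ in (6) shows that $\Phi_\delta\le\Psi_\delta$.

Conversely, let $z$ and $(v_i)$ be optimal in (6), and let $\sigma$ be the cut made by a uniformly random hyperplane through the origin. By [8],
$$\Pr[\sigma_i\ne\sigma_j]\ge\alpha_{\rm GW}\,\frac{1-\langle v_i,v_j\rangle}2.$$
Therefore
$$\Psi_\delta\le\mathbb E\;z^\top\Big(\tilde A+\frac{\delta}{\alpha_{\rm GW}}\tilde A^\sigma\Big)z\le\Phi_{\delta/\alpha_{\rm GW}} .$$
Both functions are nondecreasing in $\delta$, so $\alpha_{\rm GW}\delta^*\le\delta^{\rm sdp}\le\delta^*$.

For the running time, let $\bar s=\max_is_i<1$. For $i\ne j$,
$$\delta\,\tilde a_{ij}\le\Psi_\delta\le(1+\delta)\bar s.$$
This places $\delta^{\rm sdp}$ between two positive numbers of polynomial bit length. Since $\Psi_\delta$ is convex in $\delta$ and $\Psi_0\le\bar s$,
$$|\Psi_\delta-1|\ge(1-\bar s)\,\big|\delta/\delta^{\rm sdp}-1\big| .$$
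So bisection, with the semidefinite program solved to additive error $\eta(1-\bar s)$, finds $\delta^{\rm sdp}$ to relative error $O(\eta)$ in polynomial time. Scaling the answer down by $1-O(\eta)$ gives the certificate.

*(b)* Take a Max-Cut instance without loops or isolated vertices. Normalize its symmetric weights so that $\sum_{i,j}e_{ij}=1$, and let $\mathrm{opt}\ge1/2$ be its maximum cut fraction. Fix a rational $\eta\in(0,1/8]$, and define
$$\pi_i=\sum_je_{ij},\qquad w_{ij}=(1-\eta)\frac{e_{ij}}{\pi_i}+\eta\,\pi_j,\qquad \lambda_i=\eta^{-2}.$$
This $W$ is irreducible and undirected, with $\mu_2\ge\eta$. The added pool contributes at most $\eta/2$ to any cut, so
$$(1-\eta)\,\mathrm{opt}\le\mathrm{mc}(W)\le\mathrm{opt}.$$

The tolerance satisfies $\Phi_{\delta^*}(W)=1+\eta^2$. The lower bound of Cor. 3.5(b) gives $\delta^*\,\mathrm{mc}(W)\le\eta^2$, and hence $\delta^*\le4\eta^2\le\eta/2$. The upper bound then gives
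$$\eta^2\le\delta^*\Big(\mathrm{mc}(W)+\frac{2\delta^*}\eta\Big)\le\delta^*\big(\mathrm{mc}(W)+8\eta\big).$$
Combining these estimates,
$$(1-\eta)\,\mathrm{opt}\le\frac{\eta^2}{\delta^*}\le(1+16\eta)\,\mathrm{opt}.$$

If the certificate returns $\hat\delta\in[\alpha\delta^*,\delta^*]$, then
$$\frac{\alpha\,\eta^2}{(1+16\eta)\,\hat\delta}\in\Big[\alpha\,\frac{1-\eta}{1+16\eta}\,\mathrm{opt},\ \mathrm{opt}\Big].$$
For a small enough constant $\eta$, this is an $\alpha'$-approximation of $\mathrm{opt}$. ∎
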